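\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\lsb}{L^{\#}_{\square}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\Refute}{\textsc{Refute}}
\newcommand{\Walk}{\textsc{Walk}}
\newcommand{\clean}{\mathsf{clean}}
\newcommand{\dirty}{\mathsf{dirty}}
\newcommand{\polylog}{\mathop{\mathrm{polylog}}}

\title{Query-Independent Lower Bounds for Active Learning of Separating Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Learning Separating Automata}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Active learning is used to find a small DFA that separates two regular languages, in the hope of neither learning these languages in full nor solving a large instance of an NP-hard problem. We prove worst-case limits on both hopes that are not tied to a particular type of query. Let $M$ be the total size of the DFAs for the two languages, $N$ the size of a minimal separating DFA, and $c\geq 1$ and $\varepsilon>0$ arbitrary constants. If each answer of the teacher depends on only one of the languages, then finding a minimal separating DFA takes $M/\polylog M$ bits of answers, even when $N$ and all word lengths are polylogarithmic in $M$. Finding one with at most $2^{N^c}$ states takes $2^{\Omega(N\log N)}$ bits. If a deterministic polynomial-time teacher sees both languages, then $N^cM^{1-\varepsilon}$ bits do not suffice for a deterministic learner to get within $N^c$ states, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Finally, a deterministic polynomial-time algorithm that gets within $N^c$ states using SAT calls of length $N^cM^{1-\varepsilon}$ would beat exhaustive search for branching programs of slightly superquadratic size. With calls of length $N^c$, it would imply that $\mathsf{NEXP}$ has no polynomial-size formulas.
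\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider two disjoint regular languages $L_1$ and $L_2$. A deterministic finite automaton (DFA) is a \emph{separator} for them if its language includes $L_1$ and avoids $L_2$. Small separators serve as network invariants \cite{GLP06} and as assumptions in compositional verification \cite{CFCTW09}. We write $M$ for the total number of states of the minimal DFAs for $L_1$ and $L_2$, and $N$ for the number of states of a minimal separator. When the languages are finite, $m$ bounds the length of their words.

Computing $N$ is NP-hard \cite{Pfl73}. Neider \cite{Nei12} reduced the problem to SAT, with formulas of $\bigO(N^2M)$ clauses. In applications $N$ is small but $M$ is huge, which puts these formulas out of reach. A long line of work therefore follows Angluin \cite{Ang87} and lets a \emph{learner} obtain the information it needs from a \emph{teacher}. Several interfaces have been proposed:
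\begin{itemize}
\item A \emph{membership query} asks whether a word is in $L_1$, in $L_2$, or in neither. A \emph{validity query} asks whether a hypothesis is a separator, and yields a counterexample if it is not. These are used by Grinchtein \emph{et al.} \cite{GLP06}, Leucker \& Neider \cite{LN12} and Moeller \emph{et al.} \cite{Moe23}.
\item A \emph{containment query}, used by Chen \emph{et al.} \cite{CFCTW09}, tests an inclusion between a hypothesis and either $L_1$ or the complement of $L_2$. An \emph{equivalence query} tests equality with one of these languages.
\item A \emph{database query}, due to Walinga \emph{et al.} \cite{WBV24}, retrieves a number of classified words with a given prefix.
\end{itemize}

Recently, Laumen, Snel \& Vaandrager \cite{LSV26} introduced the $\lsb$ algorithm, which combines membership and validity queries with calls to an SMT solver. It performs very well on benchmarks, but its proven bound is $2^{\bigO(N\log N)}$ queries for a fixed alphabet. Their article ends with two questions. The first is about \emph{adequacy}: does the teacher allow learning with polynomially many queries? They observe that with equivalence queries one can simply learn both languages and then call a solver. This \emph{naive algorithm} transfers the whole instance to the learner and solves it in one piece, which is what learning was meant to avoid. Their second question concerns the trade-off between queries and time that this observation exposes.

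A lower bound for one set of queries would leave open that a better set exists. The main result of this article is that, for two broad classes of teachers, no choice of queries improves substantially on the naive algorithm in the worst case. For the first class this is unconditional, and for the second it holds unless the polynomial hierarchy collapses. We count only the bits in the teacher's answers and give the learner unlimited computing power. The alphabet is binary, and $c\geq1$ and $\varepsilon>0$ are arbitrary constants.
\begin{enumerate}
\item A \emph{split teacher} answers any question whatsoever about one language at a time. All queries listed above can be expressed in this way. With such a teacher, finding a minimal separator takes $M/\polylog M$ bits, even if $N$ and $m$ are polylogarithmic in $M$ (Theorem~\ref{thm:exact}). Finding a separator with at most $2^{N^c}$ states takes $2^{\Omega(N\log N)}$ bits, even if $m$ is polynomial in $N$ (Theorem~\ref{thm:large}). Both bounds hold for randomized learners.
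\item An \emph{efficient teacher} sees both automata and answers with any deterministic polynomial-time algorithm. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, no such teacher lets a deterministic learner find a separator with at most $N^c$ states from $\bigO((Nm)^cM^{1-\varepsilon})$ bits (Theorem~\ref{thm:efficient}).
\end{enumerate}
For comparison, both automata can be written down in $\bigO(M\log M)$ bits. If ``polynomial'' refers to $N$ and $m$, in analogy with Angluin's setting, these results answer the adequacy question negatively for both classes.

For the second question, we allow time polynomial in $M$ and any number of queries and solver calls within that time. We only ask that each individual call be small. We show that reaching $N^c$ states with calls of length $\bigO(N^cM^{1-\varepsilon})$ would give a nontrivial satisfiability algorithm for branching programs of slightly superquadratic size. Calls of length $\bigO(N^c)$ would give one for every polynomial size, and hence show that $\mathsf{NEXP}$ has no polynomial-size formulas (Theorem~\ref{thm:solver} and Corollary~\ref{cor:circuits}).

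The last two theorems rest on a reduction from branching programs (Theorem~\ref{thm:encoding}). In it, $M$ is linear in the size of the program, up to a factor polynomial in the number of variables, while the threshold for $N$ depends on the number of variables alone. It uses three ideas:
\begin{enumerate}
\item A small DFA cannot remember many symbols at once. Among any $d$ conflicting partial assignments, we can therefore exclude one in a way that the DFA does not notice.
\item By pumping, we can make these exclusions repeat forever. They then act as a read-only memory, which another automaton can consult without storing it.
\item Once fewer than $d$ suitable variables are fixed, this memory dictates a value for each of the others. The branching program can be run on those values.
\end{enumerate}

Several ingredients have precedents. Splicing two words that a small DFA confuses is the device behind Angluin's lower bound for equivalence queries \cite{Ang90}. Kane \emph{et al.} \cite{KLMY19} use set disjointness to bound the communication of proper learning for general concept classes; our Theorem~\ref{thm:large} also covers hypotheses that are exponentially larger than the target. Pitt \& Warmuth \cite{PW93} proved that reaching $N^c$ states is NP-hard for finite samples, and Chalermsook \emph{et al.} \cite{CLN14} proved a ratio that is almost linear in the sample size. These results concern running time and place no restriction on a learner that has a solver. We treat an efficient teacher as a player in the oracle communication protocols of Dell \& van Melkebeek \cite{DvM14}, who build on Fortnow \& Santhanam \cite{FS11}.

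An algorithm with small solver calls is known in parameterized complexity as a \emph{Turing kernel}. Lower bounds for Turing kernels have been based on a conjecture introduced for that purpose \cite{HKSWW}, on diagonalization \cite{WBT19}, or on limiting the number of calls \cite{FHH21}. We instead use the method of restriction and tabulation from satisfiability algorithms \cite{CKKSZ15}. Belova \emph{et al.} \cite{Bel23} eliminate small oracle calls in a related way, in an algebraic setting.

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:split} deals with split teachers. Section~\ref{sec:encoding} presents the reduction, which is applied to efficient teachers in Section~\ref{sec:efficient} and to solver calls in Section~\ref{sec:solver}. Section~\ref{sec:discussion} lists limitations and open problems.

\section{Preliminaries}
\label{sec:prelim}

All DFAs in this article are complete, and the size of a DFA is its number of states. Logarithms have base $2$.

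\begin{definition}[Instance]
An \emph{instance} is a pair $(L_1,L_2)$ of disjoint regular languages over $\{0,1\}$. It is represented by their minimal DFAs, whose sizes add up to $M$. The least size of a separator is $N$. The instance is \emph{finite} if both languages are, and $m$ is then the least positive integer that bounds the length of their words.
\end{definition}

Two of our constructions are easier to describe over a larger alphabet.

\begin{lemma}
\label{lem:binary}
Let $\Delta$ be an alphabet with $q=2^r\geq 2$ letters, and code each letter by $r$ bits. Coding multiplies the size of the minimal DFA of a language by at most $q$. It multiplies the size of a minimal separator by a factor between $1$ and $q$.
\end{lemma}
\begin{proof}
Replace the $q$ transitions that leave a state by a binary tree of depth $r$ whose new inner states are rejecting. This gives the upper bounds. Conversely, a DFA over $\{0,1\}$ becomes a DFA over $\Delta$ with the same states if it reads $r$ bits at a time. \qed
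\end{proof}

\begin{definition}[Teachers]
A \emph{learner} sends queries, which are arbitrary strings, to a \emph{teacher} and finally outputs a DFA. The teacher replies to each query with a nonempty word from a prefix-free binary code. The \emph{cost} of the dialogue is the total length of the replies. There is no bound on the learner's computations.
\begin{itemize}
\item A teacher is \emph{split} if each query is addressed to either $L_1$ or $L_2$, and the reply is a function of that language and the dialogue so far.
\item A teacher is \emph{efficient} if it is a deterministic algorithm that is given the instance, may keep its memory between queries, and spends time polynomial in $M$ on each query.
\end{itemize}
\end{definition}

Teacher and learner may be designed together, so our lower bounds do not depend on badly chosen counterexamples.

\begin{example}
\label{ex:standard}
On a finite instance, a split teacher can answer a membership, validity, containment or equivalence query at cost $\bigO(m)$, whatever the size of the hypothesis. A membership or validity query is replaced by one query to each language. The other two types already concern a single language $L_i$. Let the teacher return the first counterexample in length-lexicographic order. If it is longer than every word of $L_i$, then the teacher just reports the maximal word length in $L_i$, from which the learner can compute the counterexample itself. A database query is also put to both languages, at cost $\bigO(m)$ per word returned.
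\end{example}

\begin{definition}[Branching program]
A \emph{branching program} $P$ on variables $1,\ldots,n$ is a directed acyclic graph with a start node and two sinks, labelled $0$ and $1$. Every other node is labelled with a variable and has a $0$-successor and a $1$-successor. An assignment $x\in\{0,1\}^n$ selects a path from the start node to a sink, whose label is $P(x)$. The program is \emph{satisfiable} if $P(x)=1$ for some $x$. Its \emph{size} is the number of nodes, and its \emph{depth} is the length of a longest path.
\end{definition}

\section{Split Teachers}
\label{sec:split}

In the \emph{set disjointness} problem, Alice holds $X\subseteq U$, Bob holds $Y\subseteq U$, and they must decide whether $X\cap Y=\emptyset$. Every protocol with shared randomness and error at most $1/3$ exchanges $\Omega(|U|)$ bits \cite{KS92,Raz92}.

\begin{lemma}
\label{lem:transfer}
Let $(L_1(X),L_2(Y))$ be an instance for all $X,Y\subseteq U$, and assume that it has no separator with fewer than $s$ states if $X\cap Y=\emptyset$. Consider a split teacher and a randomized learner that, whenever $X\cap Y\neq\emptyset$, finds a separator with fewer than $s$ states at cost at most $b$, with probability at least $2/3$. Then $b+2\in\Omega(|U|)$.
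\end{lemma}
\begin{proof}
Both players simulate the learner, using the shared random bits. Alice supplies the replies about $L_1(X)$ and Bob those about $L_2(Y)$. They declare the sets disjoint if the cost is about to exceed $b$, or if the learner does not produce a DFA with fewer than $s$ states. Otherwise each checks the DFA against their own language and announces the result. They declare that the sets intersect iff both checks succeed. This is always correct for disjoint sets, and correct with probability at least $2/3$ for intersecting sets. \qed
\end{proof}

\subsection{Minimal Separators}
\label{sec:exact}

Let $U=\{0,1\}^n$ and let $r$ be the least positive integer with $2^r>8rn+5$, so that $2^r\in\bigO(n\log n)$. A \emph{block} is a word $u_0u_1v_0v_1$ whose four parts are in $\{0,1\}^r$. It \emph{excludes} the value $y\in\{0,1\}$ if $u_y\neq v_y$. A sequence of $n$ blocks is \emph{clean} if no block excludes a value, and \emph{dirty} if every block does.

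For a dirty word $w$, define $z(w)\in U$ by setting $z(w)_i=1$ iff the $i$-th block excludes $0$. For every $x\neq z(w)$ there is then an index $i$ such that the $i$-th block excludes $x_i$.

\begin{example}
To illustrate the definitions, take $n=2$ and parts of one bit. The word $1010\;0101$ is clean. In $w=1000\;0100$, the first block excludes $0$ and the second excludes $1$. So $w$ is dirty and $z(w)=10$.
\end{example}

Let $C$ be the set of clean words, and $R(X)$ the set of dirty words $w$ with $z(w)\notin X$. The following languages are disjoint for all $X$ and $Y$:
\[
L_1(X)=C\cdot 0\;\cup\;R(X)\cdot 1,
\qquad
L_2(Y)=C\cdot 1\;\cup\;R(Y)\cdot 0 .
\]

\begin{theorem}
\label{thm:exact}
For every $n$ there is a family of finite instances with $N,m\leq n^{\bigO(1)}$ and $M\leq 2^n n^{\bigO(1)}$ that has the following property. If a randomized learner with a split teacher finds a minimal separator at cost at most $b$, with probability at least $2/3$ on each instance of the family, then $b\in\Omega(2^n)$.
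\end{theorem}
\begin{proof}
The family consists of the instances above with $X\cap Y\neq\emptyset$. We have $m=4rn+1$. A DFA for either language stores the position, the current block, the bits of $z(w)$ found so far, and whether the word has been clean or dirty up to now. Hence $M\in\bigO(m2^{4r+n})$.

Suppose $x\in X\cap Y$. Consider the DFA that compares $u_{x_i}$ with $v_{x_i}$ in the $i$-th block and raises a flag if they differ. It accepts iff the last bit equals the flag. The flag is $0$ on $C$ and $1$ on $R(X)\cup R(Y)$, so this DFA is a separator. It stores the position, $r$ bits and the flag, and thus $N\leq (m+1)2^{r+1}+1<2^{2r}$.

Suppose $X\cap Y=\emptyset$, and let $\B$ have fewer than $2^{2r}$ states. From any state of $\B$, two distinct words $u,u'\in\{0,1\}^{2r}$ lead to the same state. So do the blocks $uu$ and $u'u$, of which the first excludes nothing and the second excludes a value. Using this $n$ times, we get a clean word $g$ and a dirty word $w$ that lead $\B$ to the same state. If $z(w)\notin X$, then $w1\in L_1(X)$ and $g1\in L_2(Y)$. Otherwise $z(w)\notin Y$, and then $g0\in L_1(X)$ and $w0\in L_2(Y)$. In both cases $\B$ is not a separator. Now apply Lemma~\ref{lem:transfer} with $s=2^{2r}$. \qed
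\end{proof}

\subsection{Large Separators}

The instances above become easy if about $N^2$ states are allowed, since one can track an element of $X$ and an element of $Y$ in parallel. Our second construction resists exponentially large hypotheses. Its proof prunes a search tree level by level, as in work on membership comparable sets \cite{Ogi95}. Pruning by collisions has also been used recently for kernelization \cite{Ker26}.

Let $U$ be the set of vectors $x=(x_0,\ldots,x_{n-1})$ over $\mathbb{Z}_n$. For $x\in U$ we define a DFA $\A_x$ with states $(i,g,y)\in\mathbb{Z}_n\times\{0,1\}\times\{0,1\}$. It starts in $(0,1,0)$ and accepts when $y=0$. Its four letters map $(i,g,y)$ to the following states, where $[i=0]$ is $1$ if $i=0$ and $0$ otherwise:
\begin{align*}
\mathsf{inc}&:(i+1,g,y), & \mathsf{test}&:(0,\,g\cdot[i=0],\,y),\\
\mathsf{get}&:(x_i,g,y), & \mathsf{end}&:(0,\,1,\,y\oplus g).
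\end{align*}
For a word $w$, let $f_w(x)$ be the value of $y$ after $\A_x$ has read $w$. A \emph{prefix} is a sequence $\pi=(v_0,\ldots,v_{j-1})$ over $\{0,\ldots,n-1\}$ with $0\leq j\leq n$. We write $\chi_\pi$ for the indicator function of the vectors that start with $\pi$. The \emph{term} of $\pi$ is the word
\[
\Bigl(\prod_{i<j}\mathsf{inc}^{\,i}\;\mathsf{get}\;\mathsf{inc}^{\,n-v_i}\;\mathsf{test}\Bigr)\;\mathsf{end},
\]
which has length at most $4n^2$. If $w$ is a sequence of terms, then $f_w$ is the sum modulo $2$ of the corresponding functions $\chi_\pi$.

Fix an integer $D$ with $2\leq D\leq n^n/2$, and consider only words of length at most $12n^4D^2$. Put $w$ in $L_1(X)$ if $f_w$ is $0$ on $X$ and has fewer than $D$ ones. Put $w$ in $L_2(Y)$ if $f_w$ is $1$ on $Y$ and has fewer than $D$ zeros. These languages are disjoint, and $\A_x$ separates them for every $x\in X\cap Y$.

\begin{lemma}
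\label{lem:prune}
If $X\cap Y=\emptyset$, then every separator for $L_1(X)$ and $L_2(Y)$ has at least $2^D$ states.
\end{lemma}
\begin{proof}
Let $\B$ have fewer than $2^D$ states. We maintain a set $\Pi$ of prefixes of equal length, and two sequences of terms $w$ and $w'$ that lead $\B$ to the same state, such that modulo $2$
\[
f_w=0
\qquad\text{and}\qquad
f_{w'}=1+\sum_{\pi\in\Pi}\chi_\pi .
\]
Initially both words are empty and $\Pi$ contains just the empty prefix. Two operations preserve the invariant:
\begin{itemize}
\item \emph{Branching.} Replace each prefix in $\Pi$ by its $n$ extensions by one entry.
\item \emph{Pruning.} If $|\Pi|\geq D$, select $D$ of its members. For a subset $I$ of these, let $u_I$ be the concatenation of their terms in a fixed order. There are $I\neq I'$ such that $u_I$ and $u_{I'}$ lead from the current state to the same state. Append $u_Iu_I$ to $w$ and $u_{I'}u_I$ to $w'$, and remove the symmetric difference of $I$ and $I'$ from $\Pi$.
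\end{itemize}
We branch $n$ times, and after each branching we prune until $|\Pi|<D$. This takes at most $nD$ prunings per level, each of which adds at most $2D$ terms to either word. In the end $\Pi$ is a set of fewer than $D$ vectors of $U$.

Now append the terms of $\Pi\cap Y$ to both words. Each has at most $3n^2D^2$ terms, so the length bound holds. The function $f_w$ is $1$ exactly on $\Pi\cap Y$, which is disjoint from $X$. The function $f_{w'}$ is $0$ exactly on $\Pi\setminus Y$. Hence $w\in L_1(X)$ and $w'\in L_2(Y)$, and $\B$ is not a separator. \qed
\end{proof}

\begin{theorem}
\label{thm:large}
Fix an integer $c\geq1$. For all large $n$ there is a family of finite instances with $N\leq16n$ and $m\leq n^{\bigO(1)}$ that has the following property. If a randomized learner with a split teacher finds a separator with at most $2^{N^c}$ states at cost at most $b$, with probability at least $2/3$ on each instance of the family, then $b\in\Omega(n^n)$.
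\end{theorem}
\begin{proof}
Take $D=(16n)^c+1$ and code the languages in binary. If $X\cap Y\neq\emptyset$, then $N\leq16n$ by Lemma~\ref{lem:binary}, and so $2^{N^c}<2^D$. By Lemmas~\ref{lem:binary} and~\ref{lem:prune}, we may apply Lemma~\ref{lem:transfer} with $s=2^D$. \qed
\end{proof}

By Example~\ref{ex:standard}, any mixture of membership, validity, containment and equivalence queries requires $2^{\Omega(N\log N)}$ queries. The bound on the validity queries of $\lsb$ in \cite{LSV26} has the same form. Theorem~\ref{thm:large} is optimal up to the constant in the exponent, because a split teacher can report, for each DFA in order of size, whether it is correct on $L_1$ and whether it is correct on $L_2$.

\section{From Branching Programs to Separation}
\label{sec:encoding}

In Section~\ref{sec:exact}, the automata for $L_1$ and $L_2$ store an entire assignment, so the instance is exponential in $n$. A teacher that sees both languages can then try all assignments. To defeat such a teacher, we need automata that evaluate a program on an assignment without storing it.

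Throughout this section we fix an integer $c\geq1$ and put
\[
d=3c+1,\qquad t=d\,2^d .
\]
Constants hidden in $\bigO$-notation depend on $c$ only. Let $P$ be a branching program with $n$ variables, size $S$ and depth $h$. We assume that every path from the start node to a sink reads at least $d$ distinct variables. This can be arranged by prepending a chain of $d$ nodes that read fresh variables and ignore their values.

\subsection{Cubes and Probes}

A \emph{cube} $a$ is an assignment of bits to a set $\dom(a)$ of variables. It is a \emph{$d$-cube} if $|\dom(a)|=d$. An assignment $x\in\{0,1\}^n$ \emph{satisfies} $a$ if it extends $a$. For $i\notin\dom(a)$, we write $a[i\mapsto y]$ for the extension of $a$ that gives variable $i$ the value $y$.

\begin{definition}[Probes and refutations]
A \emph{probe} is a sequence of $d$ distinct $d$-cubes with the same domain. A set $\Gamma$ of $d$-cubes is \emph{hitting} if it contains a member of every probe. Given $\Gamma$, a cube $a$ is \emph{$r$-refutable} if there is a set $V\supseteq\dom(a)$ of at most $r$ variables such that every cube with domain $V$ that extends $a$ also extends a member of $\Gamma$.
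\end{definition}

An $r$-refutable cube is $r'$-refutable for all $r'\geq r$. Moreover, if $a[i\mapsto0]$ and $a[i\mapsto1]$ are both $r$-refutable, then $a$ is $2r$-refutable: take the union of the two sets $V$.

The next lemma extracts global assignments from local exclusions. It is similar in spirit to the combinatorial gap theorem of Barto \& Kozik \cite{BK22}.

\begin{lemma}[Forcing]
\label{lem:forcing}
Let $\Gamma$ be hitting. There is a set $W$ of fewer than $d$ variables such that, for every cube $a$ with domain $W$ and every $i\notin W$, at least one of $a[i\mapsto0]$ and $a[i\mapsto1]$ is $t$-refutable.
\end{lemma}
\begin{proof}
Suppose there is no such set, and let $t_j=t/2^j$. For $j=0,\ldots,d$ we construct a set $W_j$ of $j$ variables such that at least $j$ cubes with domain $W_j$ are not $t_j$-refutable. We start with $W_0=\emptyset$.

Let $j<d$. By assumption there are a cube $a$ with domain $W_j$ and a variable $i\notin W_j$ such that neither $a[i\mapsto0]$ nor $a[i\mapsto1]$ is $t$-refutable. Put $W_{j+1}=W_j\cup\{i\}$. Every cube with domain $W_j$ that is not $t_j$-refutable has an extension to $W_{j+1}$ that is not $t_{j+1}$-refutable. The cubes other than $a$ thus contribute at least $j-1$ such extensions, and $a$ contributes two.

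Since $t_d=d$, we obtain $d$ distinct cubes with domain $W_d$ that are not $d$-refutable. They form a probe, so one of them is in $\Gamma$. That cube is $d$-refutable with $V=W_d$, which is a contradiction. \qed
\end{proof}

\subsection{The Two Languages}

Let $\lambda$ be $2d$ times the number of probes, let $q$ be the least power of two greater than $\lambda$, and let $s=q^d$. All three are at most $n^{\bigO(1)}$. We work over an alphabet $\Delta$ with $q$ letters.

A \emph{block} for a probe $(a_1,\ldots,a_d)$ is a word $u_1\cdots u_d\,v_1\cdots v_d\in\Delta^{2d}$. It \emph{excludes} $a_j$ if $u_j\neq v_j$. A \emph{round} is a word of length $\lambda$, which we read as one block for each probe, in a fixed order. A \emph{window} is a sequence of $s$ rounds. A sequence of rounds excludes a $d$-cube if one of its blocks does.

We define $L_2$ by an algorithm, the \emph{refuter}, which reads its input from left to right, one window at a time. Its task is to show that each satisfying assignment of $P$ satisfies some excluded cube. All loops run in a fixed order.

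\paragraph{Procedure $\Refute(a)$:}
For every set $V\supseteq\dom(a)$ of at most $t$ variables, every cube $b$ with domain $V$ that extends $a$, and every $d$-cube $\gamma$ that $b$ extends, read a new window and check whether it excludes $\gamma$. Return true iff there was a set $V$ such that, for each $b$, at least one check succeeded.

\paragraph{Procedure $\Walk(a)$:}
Begin at the start node of $P$. At a node with variable $i$, take the first of the following actions that applies:
\begin{enumerate}
\item if $i\in\dom(a)$, move to the $a(i)$-successor;
\item if $\Refute(a[i\mapsto0])$ returns true, move to the $1$-successor;
\item if $\Refute(a[i\mapsto1])$ returns true, move to the $0$-successor;
\item return false.
\end{enumerate}
At a sink, return true iff its label is $0$.

\paragraph{Main procedure:}
Skip one window. Then go through all sets $W$ of fewer than $d$ variables, and call $\Walk(a)$ for every cube $a$ with domain $W$. Accept as soon as all calls for one set $W$ have returned true. Reject if this never happens.

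\medskip
Counting loop iterations gives a bound $H\leq n^{\bigO(1)}h$ on the number of rounds that the refuter reads. We define:
\begin{itemize}
\item $L_1$ is the set of sequences of at most $H$ rounds that exclude nothing;
\item $L_2$ is the set of words $w$ such that the refuter accepts after reading exactly $w$.
\end{itemize}

\subsection{Size and Correctness}

\begin{lemma}
\label{lem:size}
The languages $L_1$ and $L_2$ are disjoint, and their words have length at most $n^{\bigO(1)}h$. They have DFAs of size at most $n^{\bigO(1)}S$, which can be constructed in time polynomial in $n$ and $S$.
\end{lemma}
\begin{proof}
A call of $\Walk$ that returns true has passed a variable outside $W$. So some call of $\Refute$ has returned true, and some window has excluded a cube. This proves disjointness. All words have length at most $H\lambda$.

A DFA for $L_1$ stores the position and the first half of the current block. It has $\bigO(H\lambda q^d)$ states, and $h<S$.

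To check whether a window excludes $\gamma$, the refuter needs its position in the window, one letter and one flag. Indeed, in a block whose probe has $\gamma$ at index $j$, it stores $u_j$ and compares it with $v_j$. The rest of its memory holds one node of $P$, the current $W$, $a$, $V$, $b$ and $\gamma$, and a constant number of control bits. So it has at most $n^{\bigO(1)}S$ configurations. Those in which it is about to read a letter, together with an accepting state and a sink, are the states of a DFA for $L_2$. Each transition is found by simulating the refuter up to its next read, which takes polynomial time. \qed
\end{proof}

The refuter cannot tell whether different windows exclude the same cubes. The following lemma does not need them to.

\begin{lemma}
\label{lem:yes}
If $P$ is satisfiable, then $L_1$ and $L_2$ have a separator with at most $q^2$ states.
\end{lemma}
\begin{proof}
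Let $P(x)=1$. In each probe, $x$ satisfies at most one cube $a_j$. Let $\A$ be the DFA that keeps track of the position in the round, stores the corresponding letter $u_j$, and moves to a rejecting sink if $v_j\neq u_j$. All other states accept. Then $\A$ has at most $\lambda q+1\leq q^2$ states. It accepts a sequence of rounds iff that sequence excludes no cube that $x$ satisfies. In particular, it accepts every word of $L_1$.

Suppose $\A$ accepts some $w\in L_2$, and consider the run of the refuter on $w$. If $x$ satisfies a cube $a$, then every call $\Refute(a)$ returns false: for each $V$, all checks fail when $b$ is the restriction of $x$ to $V$.

Now let $W$ be any set that the main procedure tries, and let $a$ be the restriction of $x$ to $W$. Whenever $\Walk(a)$ leaves a node with variable $i$, it moves to the $x_i$-successor. This is clear for action~1, and for actions~2 and~3 it follows from the previous paragraph. So $\Walk(a)$ either stops early or reaches the sink labelled $1$, and it returns false in both cases. The refuter therefore does not accept, contradicting $w\in L_2$. \qed
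\end{proof}

\begin{lemma}
\label{lem:no}
If $P$ is unsatisfiable, then every separator for $L_1$ and $L_2$ has at least $q^d$ states.
\end{lemma}
\begin{proof}
Let $\B$ have fewer than $s=q^d$ states. From any state, two distinct words $u,u'\in\Delta^d$ lead to the same state, and so do the blocks $uu$ and $u'u$. Applying this block by block, we choose for every state $p$ two rounds $\clean(p)$ and $\dirty(p)$ that lead from $p$ to a common state $\varphi(p)$. The round $\clean(p)$ excludes nothing, and $\dirty(p)$ excludes a member of every probe.

Let $p_0$ be the initial state and $p_{j+1}=\varphi(p_j)$. We run the refuter on the infinite word
\[
\dirty(p_0)\,\dirty(p_1)\,\dirty(p_2)\cdots .
\]
From index $s$ on, the states $p_j$ run through a cycle of length less than $s$. Hence all windows after the first exclude exactly the same set $\Gamma$, namely the cubes excluded by $\dirty(p)$ for some $p$ on the cycle. This set is hitting. Each call $\Refute(a)$ therefore returns true iff $a$ is $t$-refutable with respect to $\Gamma$.

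Take $W$ from Lemma~\ref{lem:forcing}, and let $a$ be any cube with domain $W$. Extend $a$ to an assignment $z$ by setting, for $i\notin W$, $z_i=1$ iff $a[i\mapsto0]$ is $t$-refutable. By the choice of $W$, the call $\Walk(a)$ never takes action~4, and it follows the path that $z$ selects. As $P(z)=0$, it returns true. So the refuter accepts, at the latest when it tries $W$.

Say that it accepts after $j\leq H$ rounds. Then $\dirty(p_0)\cdots\dirty(p_{j-1})$ is in $L_2$ and $\clean(p_0)\cdots\clean(p_{j-1})$ is in $L_1$. Both words lead $\B$ to $p_j$, so $\B$ is not a separator. \qed
\end{proof}

\begin{theorem}
\label{thm:encoding}
For every integer $c\geq1$ there are a constant $K\geq 1$ and an algorithm with the following behaviour. Given any branching program $P$ with $n\geq2$ variables, size $S$ and depth $h$, it computes in time polynomial in $n$ and $S$ a number $\nu\leq n^K$ and a finite instance such that
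\begin{enumerate}
\item $M\leq n^KS$ and $m\leq n^K(h+1)$,
\item if $P$ is satisfiable then $N\leq\nu$, and
\item if $P$ is unsatisfiable then $N>\nu^c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Prepending the chain adds the constant $d$ to $n$, $S$ and $h$. Construct the two DFAs, code them in binary and minimize them. Let $\nu=q^3$, so that $q^d>\nu^c$. The three claims follow from Lemmas~\ref{lem:size}, \ref{lem:yes} and~\ref{lem:no}, each combined with Lemma~\ref{lem:binary}. \qed
\end{proof}

\section{Efficient Teachers}
\label{sec:efficient}

An \emph{oracle communication protocol} has two players. The first receives the input, runs in deterministic polynomial time and must decide the input. The second is computationally unbounded but does not see the input. The cost is the number of bits that the first player sends.

\begin{lemma}[Dell \& van Melkebeek \cite{DvM14}]
\label{lem:dvm}
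Let $L$ be a language and $T$ a positive, polynomially bounded function. Suppose an oracle communication protocol of cost $\bigO(T(\sigma)\log T(\sigma))$ decides, given at most $T(\sigma)$ strings of length at most $\sigma$, whether one of them is in $L$. Then $L\in\mathsf{coNP/poly}$.
\end{lemma}

\begin{theorem}
\label{thm:efficient}
Let $c\geq1$ be an integer and $0<\varepsilon\leq1$. Suppose that a deterministic learner with an efficient teacher finds, on every finite instance, a separator with at most $N^c$ states at cost $\bigO((Nm)^cM^{1-\varepsilon})$. Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.
\end{theorem}
\begin{proof}
Take $K$ from Theorem~\ref{thm:encoding} and put $K'=K+2$. Choose an integer $k$ with $k\varepsilon>(2c+1)K'$, and let $T=\sigma^k$. We give a protocol that decides whether one of at most $T$ formulas in CNF, each of length at most $\sigma$, is satisfiable. We may assume that $\sigma$ is large.

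The first player renames the variables of each formula to lie in $\{1,\ldots,\sigma\}$, and turns the formula into a branching program of size $\bigO(\sigma)$. She joins these programs by a decision tree on $\lceil\log T\rceil$ fresh variables. The resulting program $P$ is satisfiable iff one of the formulas is. It has at most $2\sigma$ variables, size $\bigO(T\sigma)$ and depth $\bigO(\sigma)$. She applies Theorem~\ref{thm:encoding} and obtains an instance with
\[
\nu\leq\sigma^{K'},\qquad m\leq\sigma^{K'},\qquad M\leq T\sigma^{K'} .
\]

She now plays the teacher, while the second player plays the learner. She rejects if her replies are about to exceed $T$ bits. If the learner finishes before that, the second player sends its DFA, and she accepts iff it is a separator with at most $\nu^c$ states. She handles at most $T+1$ queries and needs only a polynomially long prefix of each message, so she runs in polynomial time.

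If $P$ is unsatisfiable, then no such separator exists and she rejects. If $P$ is satisfiable, then $N\leq\nu$ and the cost of learning is $\bigO(\sigma^{(2c+1)K'}T^{1-\varepsilon})$. This is at most $T$ by the choice of $k$, so she accepts. By Lemma~\ref{lem:dvm}, satisfiability is in $\mathsf{coNP/poly}$, and the claim follows. \qed
\end{proof}

\section{Small Solver Calls}
\label{sec:solver}

Even if the learner has to receive almost the whole instance, it might still avoid large solver calls. To study this possibility, we merge teacher and learner into one algorithm. Running times refer to random access machines.

\begin{definition}[Solver-based algorithm]
A \emph{solver} is a function on strings that can be computed in time $2^{\bigO(r\log r)}$ on inputs of length $r$. A \emph{solver-based algorithm} is a deterministic algorithm that is given an instance, may call a fixed solver, and runs in time polynomial in $M$ when the solver's work is not counted.
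\end{definition}

This covers SAT solvers, and SMT solvers for quantifier-free formulas with uninterpreted functions, including the construction of models. Calls may depend on the results of earlier calls.

\begin{theorem}
\label{thm:solver}
Let $c\geq1$ be an integer, and suppose that a solver-based algorithm finds a separator with at most $N^c$ states on every finite instance. Then, in each of the following cases, there is a $\delta>0$ such that satisfiability of the indicated branching programs on $\ell$ variables can be decided in deterministic time $\bigO(2^{\ell-\ell^\delta})$.
\begin{enumerate}
\item The calls have length $\bigO(N^cM^\alpha)$ with $0\leq\alpha<1$. The programs have size at most $\ell^\beta$, for any fixed $\beta\geq1$ with $\alpha(\beta-1)<1$.
\item The calls have length $\bigO((Nm)^c)$. The programs have depth at most $\ell^{1+\delta}$ and size at most $2^{\ell^\delta}$.
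\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ be the given program, with $\ell$ large, and take $K$ from Theorem~\ref{thm:encoding}. For a constant $\eta>0$ that we fix below, we first tabulate the solver on all inputs of length at most $\ell^{1-\eta}$. This takes time $2^{o(\ell)}$.

To \emph{test} a program $P'$, we apply Theorem~\ref{thm:encoding} to it and run the solver-based algorithm on the resulting instance, answering its calls from the table. The test succeeds iff all calls are in the table and the output has at most $\nu^c$ states. It takes time polynomial in $\ell$ and the size of $P'$. It never succeeds if $P'$ is unsatisfiable. If $P'$ is satisfiable, then $N\leq\nu$, and the test succeeds provided that the calls are short enough.

In both cases we let $n=\lceil\ell^\theta\rceil$ and $\delta=\theta/2$ for a small constant $\theta>0$.
\begin{itemize}
\item \emph{Case 1.} Choose $\eta>0$ with $\alpha(\beta-1)\leq1-2\eta$, and let $\theta=\eta/(2(Kc+K+1))$. Select the $n$ variables that label the fewest nodes of $P$. For each assignment to the other variables, bypass the nodes that read them and test the remaining program $P'$. Clearly $P$ is satisfiable iff some $P'$ is.

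Each $P'$ has $n$ variables and size at most $n\ell^{\beta-1}+2$. If it is satisfiable, the calls have length
\[
\bigO\bigl(n^{Kc}\,(n^{K+1}\ell^{\beta-1})^\alpha\bigr)
\;\subseteq\;
\bigO\bigl(n^{Kc+K+1}\,\ell^{1-2\eta}\bigr),
\]
which is at most $\ell^{1-\eta}$. So $P$ is satisfiable iff some test succeeds. The tests take time $2^{\ell-n}\ell^{\bigO(1)}$ in total.

\item \emph{Case 2.} Let $\eta=1/2$ and $\theta=1/(4c(2K+2))$. Form $\lfloor\ell/n\rfloor$ disjoint groups of $n$ variables. The path of a satisfying assignment reads the variables of some group at most $\ell^{1+\delta}/\lfloor\ell/n\rfloor\leq n^2$ times.

For each group and each assignment to the variables outside it, restrict $P$ as before. Add a counter that sends a path to the sink $0$ when it is about to make more than $n^2$ reads, and test the resulting program $P'$. Again $P$ is satisfiable iff some $P'$ is.

Each $P'$ has depth at most $n^2$ and size $\bigO(n^22^{\ell^\delta})$. If it is satisfiable, the calls have length $\bigO(n^{c(2K+2)})$, which is at most $\ell^{1/2}$. So $P$ is satisfiable iff some test succeeds. The tests take time $2^{\ell-n+\bigO(\ell^\delta)}$ in total.
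\end{itemize}
Since $n\geq\ell^{2\delta}$, the running time is $\bigO(2^{\ell-\ell^\delta})$ in both cases. \qed
\end{proof}

Satisfiability algorithms of this speed imply lower bounds, by the following two results. Williams \cite{Wil14} showed that $\mathsf{NEXP}$ has no polynomial-size formulas if, for every constant $\beta$, satisfiability of Boolean formulas with $\ell$ variables and size $\ell^\beta$ can be decided in time $2^\ell/\ell^{\omega(1)}$. Ben-Sasson \& Viola \cite{BV14} consider any class of circuits that is efficiently closed under substituting literals and constants for variables. They showed that some language in $\mathsf{E^{NP}}$ is outside the class if satisfiability of the conjunction of three of its members, on $\ell+\bigO(\log\ell)$ variables, can be decided in time $2^\ell/\ell^{\omega(1)}$.

\begin{corollary}
\label{cor:circuits}
Suppose that a solver-based algorithm finds a separator with at most $N^c$ states on every finite instance, using calls of length $\bigO(N^cM^\alpha)$ with $0\leq\alpha<1$. Then, for some $\beta>2$, there is a language in $\mathsf{E^{NP}}$ that has no branching programs of size $\ell^\beta$. If $\alpha=0$, then $\mathsf{NEXP}$ has no polynomial-size formulas.
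\end{corollary}
\begin{proof}
As $\alpha<1$, we can choose $2<\beta<\beta'$ with $\alpha(\beta'-1)<1$. Substitution does not enlarge a branching program, and a conjunction of programs is no larger than the sum of their sizes. So the first claim follows from \cite{BV14} and Theorem~\ref{thm:solver} applied with $\beta'$. If $\alpha=0$, the theorem applies to every polynomial size. Formulas translate to branching programs in polynomial time, so the second claim follows from \cite{Wil14}. \qed
\end{proof}

\paragraph{Remark.}
Neider's encoding \cite{Nei12} corresponds to $\alpha=1$, up to a logarithmic factor. At that value, the condition $\alpha(\beta-1)<1$ reads $\beta<2$. This is the range of the satisfiability algorithm of \cite{CKKSZ15} and of Nechiporuk's lower bound \cite{Nec66}. Any polynomial saving in the dependence on $M$ would go beyond this range. To our knowledge, both conclusions of Corollary~\ref{cor:circuits} are open.

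\section{Discussion}
\label{sec:discussion}

When $L_2$ is the complement of $L_1$, polynomially many short answers determine the minimal DFA \cite{Ang87}. We have shown that this does not carry over to separation, whichever queries a split teacher offers. The same holds for efficient teachers and deterministic learners, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. These are worst-case results. They suggest that an explanation for the good performance of $\lsb$ must use the structure of its benchmarks, and not just the fact that $N$ is small.

Theorems~\ref{thm:efficient} and~\ref{thm:solver} cannot be turned into unconditional impossibility results without proving $\mathsf{P}\neq\mathsf{NP}$. If $\mathsf{P}=\mathsf{NP}$, an efficient teacher can compute a minimal separator on its own and send it in $\bigO(N\log N)$ bits. The two theorems do give different kinds of evidence. Theorem~\ref{thm:efficient} rests on a standard assumption. Theorem~\ref{thm:solver} rules out small calls only if exhaustive search is close to optimal for the branching programs in question. The lower bounds of Corollary~\ref{cor:circuits} are widely believed, so they show only that an algorithm with small calls would be hard to find.

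Three problems remain. We do not know whether Theorem~\ref{thm:efficient} extends to randomized learners. For split teachers, our bound is nearly linear in $M$ only for minimal separators, and it would be interesting to determine the dependence on $M$ when $N^c$ states are allowed. Finally, a solver-based algorithm can reach $N$ states with calls of length about $N^2M$, or $M$ states with no calls at all. We ask whether calls of length about $M^\alpha$ suffice to reach about $M^{1-\alpha}$ states, up to factors polynomial in $N$.

\end{document}
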